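# How Many Values Make a Flow Hard to Split?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hartman, Hassidim, Kaplan, Raz and Segalov showed that a flow can be decomposed into a minimum number of paths in polynomial time if its arcs carry two values, one dividing the other. They also showed that with the values 1, 2 and 4 the problem is NP-hard to approximate within some constant.

We show that the first result extends to no other set of values unless P = NP. For every finite set of at least two positive integers, other than such a pair, the problem is NP-hard to approximate within some constant larger than 1, even on acyclic flows. In particular this holds for the values 2 and 3. For any two values we give an algorithm with approximation ratio below 2, assuming that no arc enters the source or leaves the sink.

For three values we rule out every constant ratio, again unless P = NP. With the values $1,w,kw$, the ratio $\min\{k,w\}$ is easy to achieve. We prove that it becomes optimal when either of the integers $k,w\ge2$ is fixed and the other grows.

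## I. INTRODUCTION

A flow algorithm reports how much traffic each link carries, while a router is configured with paths. Every path takes up resources, so one would like to translate the link values into as few paths as possible. We denote this smallest number of paths by $OPT$.

Hartman et al. [10] considered how the difficulty of this problem depends on the values that appear on the arcs. For two values $x$ and $y$, where $x$ divides $y$, they gave an exact algorithm: remove as many paths of value $y$ as possible, and cover the rest with paths of value $x$. For the values 1, 2 and 4 they proved that approximating $OPT$ within some constant $\beta>1$ is NP-hard.

Two questions remain. Which other sets of values admit an exact algorithm? And how large can $\beta$ be when there are only three values?

### A. Our Results

Throughout, no arc enters the source or leaves the sink. Our hardness results hold for acyclic flows, whether path values are real or integral.

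We answer the first question completely. Let $Y$ be a finite set of at least two positive integers that is not a pair in which one number divides the other. Then there is a $\beta>1$ such that approximating $OPT$ within $\beta$ is NP-hard on flows with values in $Y$ (Theorem IV.1).

Two values are nevertheless easy to approximate. For coprime $a>b$ we obtain the ratio $1+(b-1)/a<2$ (Theorem III.2). Any pair can be scaled to this form, and $b=1$ is the exact case of [10].

For the second question we consider the values $1,w,kw$, where $k,w\ge2$ are integers. The case $k=w=2$ is the one studied in [10]. By giving up either the paths of value $kw$ or those of value $w$, the two value algorithm yields the ratios $k$ and $w$. We prove that neither can be improved in general (Theorem V.1). For every $0<\varepsilon<1$, it is NP-hard to approximate $OPT$

1) within $k-\varepsilon$, for every fixed $k$ and fixed $w\ge 2k^4/\varepsilon$;
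2) within $w-\varepsilon$, for every fixed $w$ and sufficiently large fixed $k$;
3) within $2^{(\log m)^{1-\varepsilon}}$, where $m$ is the number of arcs, if $k$ and $w$ are part of the input.

We do not determine the best ratio for two values, or for three values when $k$ and $w$ are comparable.

### B. Related work

Vatinlen et al. [12] proved that the problem is strongly NP-hard. Cáceres et al. [3] showed that repeatedly removing a widest path can lose a factor of $\Omega(m/\log m)$. Grigorjew et al. [9] gave approximation ratios in terms of width parameters, and noted that the existence of a constant factor approximation was open. The strongest published hardness of approximation that we know of, even for unrestricted values, is the constant of [10].

The closest work on two values is by Carvalho Neto et al. [4]. They extend the algorithm of [10] along the remainders of Euclid's algorithm, and state that it is optimal on acyclic flows with any two values [4, Theorem 3.5]. They leave the cyclic case open. Their statement and Theorem IV.1 would together imply P = NP. Section III-B resolves this conflict with a ten-vertex counterexample to their statement.

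Our proofs borrow several ideas. The partition in Lemma III.1 is an instance of the integer decomposition property [2]. The variable and clause gadgets of Section IV follow Even, Itai and Shamir [7], and a similar way of balancing vertices appears in [4, Theorem 3.10]. The main gadget of Section V develops the bad example for the greedy algorithm in [10, Figure 3]. Lemma V.3 is a standard list decoding argument, in the spirit of Feige's multi-prover system [8].

## II. PRELIMINARIES

A *flow* is a directed multigraph with a source $s$, a sink $t$ and a positive integer value on each arc. At every other vertex, called *inner*, the incoming and outgoing values have equal sums. We write $F$ for the total value leaving $s$. Parallel arcs can be eliminated by subdividing them.

A *decomposition* is a family of $s$–$t$ paths with positive values that sum to $F$ and load no arc beyond its value. In an acyclic flow, each arc is then loaded exactly to its value. Our lower bounds on $OPT$ allow real path values, and the decompositions that we construct use integers.

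We use two facts from [10]. The first is a form of flow integrality.

**Lemma II.1.** *If all values are multiples of $x$, the flow decomposes into $F/x$ paths of value $x$. A network whose capacities are multiples of $x$ has a maximum flow of this kind.*

**Lemma II.2.** *Suppose that all values are at most $y$. For $0<x\le y$, let $M_x$ be the maximum flow value in the subgraph of arcs of value larger than $x$. Then*
$$OPT\ge \frac{M_x}{y}+\frac{F-M_x}{x}.$$

*Proof:* The paths of value larger than $x$ carry a total of $M\le M_x$. So there are at least $M/y+(F-M)/x$ paths, and this expression is nonincreasing in $M$. ∎

## III. TWO VALUE FLOWS

### A. An approximation algorithm

The next lemma is used both in our algorithm and in the reduction of Section IV.

**Lemma III.1.** *Let $a>b\ge1$ be coprime. A flow with values in $\{a,b\}$ can be decomposed in polynomial time into at most $(a+b-1)F/(ab)$ paths.*

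*Proof:* Let $E_a$ and $E_b$ be the arcs of value $a$ and $b$, and let $\mu$ and $\nu$ be the numbers of these arcs that leave $s$. Thus $F=a\mu+b\nu$. The *imbalance* of a set of arcs at a vertex is its outdegree minus its indegree. By conservation and coprimality, at each inner vertex the imbalance of $E_a$ is a multiple of $b$, and that of $E_b$ is a multiple of $a$.

If $a>m$, all these imbalances vanish. Then $\mu+\nu$ paths suffice, which is within the bound. So assume that $a\le m$.

We partition $E_a$ into $b$ classes, each having exactly $1/b$ of its imbalance at every inner vertex. The vector that equals $1/b$ on every arc of $E_a$ has the required integral imbalances. By flow integrality, some 0/1 vector has them too. We remove this class and repeat with $b-1$. In the same way we partition $E_b$ into $a$ classes.

Call the classes $A_0,\dots,A_{b-1}$ and $B_0,\dots,B_{a-1}$, and let $\mu_i$ and $\nu_j$ count their arcs that leave $s$. By conservation, $A_i\cup B_j$ has imbalance zero at every inner vertex. It therefore contains $\mu_i+\nu_j$ arc-disjoint $s$–$t$ paths.

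Consider the intervals $I_i=[ia,(i+1)a)$ and $J_j=[jb,(j+1)b)$, which form two partitions of $[0,ab)$. Exactly $a+b-1$ pairs $I_i,J_j$ intersect. For each such pair we take the paths of $A_i\cup B_j$, each with value equal to the length of $I_i\cap J_j$. An arc of $A_i$ receives at most $a$, and an arc of $B_j$ at most $b$. The total value is $a\mu+b\nu=F$, so this is a decomposition.

Suppose that $I_i$ meets $d_i$ intervals of the other partition and $J_j$ meets $d'_j$. We used $\sum_i\mu_id_i+\sum_j\nu_jd'_j$ paths. Number the classes so that the $\mu_i$ are ordered oppositely to the $d_i$, and the $\nu_j$ oppositely to the $d'_j$. By Chebyshev's sum inequality, the count is at most
$$\mu\,\frac{a+b-1}{b}+\nu\,\frac{a+b-1}{a}=\frac{(a+b-1)F}{ab}.\qquad ∎$$

Our algorithm removes a maximum collection of arc-disjoint paths of value $a$, and applies Lemma III.1 to the remaining flow.

**Theorem III.2.** *For coprime values $a>b\ge1$, this algorithm uses at most $\left(1+\frac{b-1}{a}\right)OPT$ paths.*

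*Proof:* It uses at most $\frac{M_b}{a}+\frac{a+b-1}{a}\cdot\frac{F-M_b}{b}$ paths. Apply Lemma II.2 with $x=b$ and $y=a$. ∎

### B. Following Euclid's algorithm is not optimal

For the values 2 and 3, the algorithm of [4] removes a maximum number of paths of value 3, then a maximum number of value 2, and finishes with paths of value 1. Consider the acyclic flow of value 39 with the following arcs:

- a path $s,v_1,\dots,v_6,t$ of arcs of value 3;
- paths $s,v_{2i-1},z$ and $g,v_{2i},t$ of arcs of value 2, for $i=1,2,3$;
- six arcs $s\to g$ and six arcs $z\to t$, each of value 3;
- six arcs $g\to t$ and six arcs $s\to z$, each of value 2.

The algorithm removes the unique path of value 3. Every remaining $s$–$t$ path visits $g$ or $z$, so at most 12 paths of value 2 fit. The algorithm therefore uses at least $1+12+12=25$ paths.

Instead, take the three paths $s,v_{2i-1},v_{2i},t$, six paths $s,g,t$ and six paths $s,z,t$, all of value 2. Nine paths of value 1 cover the rest, for a total of 24.

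## IV. HARDNESS FOR ALL OTHER SETS OF VALUES

**Theorem IV.1.** *Let $Y$ be a finite set of at least two positive integers, other than a pair in which one number divides the other. There is a $\beta>1$ such that approximating $OPT$ within $\beta$ is NP-hard on acyclic flows with values in $Y$.*

*Proof:* The set $Y$ contains either three numbers ordered by divisibility, or two numbers neither of which divides the other. After scaling, it suffices to treat three values $1<x<y$, and two coprime values $2\le x<y$.

We reduce from 3SAT formulas with $n$ variables and $M$ clauses, where each variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least $\gamma M$ clauses [8].

In each case we construct a flow and a number $K=O(M)$ with two properties. A satisfying assignment gives a decomposition into at most $K$ paths. A decomposition into at most $K+j$ paths gives an assignment that violates at most $5j$ clauses. These properties imply the theorem.

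**The core.** Call arcs of value $y$ *thick* and arcs of value $x$ *thin*. For each variable $i$ we have thick arcs $s\to\alpha_i$ and $\omega_i\to t$. We join $\alpha_i$ to $\omega_i$ by two internally disjoint thick paths, called *tracks*, one for each literal of the variable. The track of a literal $\ell$ contains two new consecutive vertices $u_{\ell c},u'_{\ell c}$ for each clause $c$ containing $\ell$.

For each clause $c$ we have vertices $c,c'$ and thin arcs $s\to c$ and $c'\to t$. We also have thin arcs $c\to u_{\ell c}$ and $u'_{\ell c}\to c'$ for each of its literals $\ell$.

To obtain conservation we add a *spring* $p$ and a *drain* $p'$. For each arc $u\to v$ defined so far, we add an arc $p\to u$ unless $u=s$, and an arc $v\to p'$ unless $v=t$. Both get the value of $u\to v$.

Every inner vertex except $p$ and $p'$ is now balanced. The arcs leaving $s$ and the arcs entering $t$ both have total value $ny+Mx$. Hence $p$ sends and $p'$ receives the same amount, which we call $D$. Note that $D=O(M)$. In both cases below we balance $p$ and $p'$ without creating cycles, and all arcs leaving $p'$ have value less than $y$.

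A satisfying assignment gives $n+M$ *core paths* that fit together in the flow. For each variable we send $y$ along the track of its false literal. For each clause $c$ we choose a true literal $\ell$ and send $x$ along $s,c,u_{\ell c},u'_{\ell c},c',t$.

Conversely, fix a decomposition, and call an arc leaving $s$ *whole* if exactly one path uses it. A variable $i$ is *good* if $s\to\alpha_i$ is whole. A clause $c$ is *good* if $s\to c$ is whole and its path avoids the drain.

The path of a good variable has value $y$. It cannot visit the drain, so it saturates one of the two tracks. Set the literal of that track to false, and set the other variables arbitrarily. The path of a good clause $c$ uses an arc $u_{\ell c}\to u'_{\ell c}$. If the variable of $\ell$ is good, then $\ell$ must be true. So it suffices to show that with at most $K+j$ paths, at most $j$ variables and clauses in total are not good.

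**Three values.** Add $D$ arcs $s\to p$ and $D$ arcs $p'\to t$, all of value 1. Let $K=n+M+D$, which is the outdegree of $s$.

If the formula is satisfiable, take the core paths and cover the rest with $D$ paths of value 1.

With at most $K+j$ paths, at most $j$ arcs leaving $s$ are not whole. A path of value $x>1$ cannot visit the drain. So at most $j$ variables and clauses are not good.

**Two values.** Write $y=hx+r$, where $0<r<x$ and $\gcd(x,r)=1$. For each arc leaving $p$ in the core, add $xr-1$ arcs $p\to p'$ of the same value. Now $p$ sends $xrD$ and $p'$ receives $xrD$. Add vertices $g$ and $z$ and the following parallel arcs.

| Arcs | Number of each | Value |
|---|---|---|
| $s\to g$ and $z\to t$ | $xD$ | $y$ |
| $g\to p$ and $p'\to z$ | $rD$ | $x$ |
| $g\to t$ and $s\to z$ | $hxD$ | $x$ |

The result is an acyclic flow. We call the arcs $s\to z$ *guards*, and set
$$K=n+M+hxD+(x+y-1)D.$$

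Suppose that the formula is satisfiable. Take the core paths. Also take $hxD$ paths $s,g,t$ and $hxD$ paths $s,z,t$ of value $x$, placing $h$ of them on each thick arc at $g$ or $z$.

The remaining flow has value $xrD$, and its arcs have values in $\{x,r,y,y-x\}$. Split each arc into parallel arcs of values $x$ and $r$. Lemma III.1 then decomposes this flow into at most $(x+r-1)D$ paths. The total is at most $n+M+2hxD+(x+r-1)D=K$.

Now consider a decomposition into at most $K+j$ paths. Form a bipartite multigraph whose vertices are the $xD$ arcs entering $g$ and the $yD$ arcs leaving $g$, with one edge for each path through $g$. A component with $i$ entering arcs and $o$ leaving arcs satisfies $iy=ox$. So $i$ is a positive multiple of $x$, and there are at most $D$ components. It follows that at least $(x+y-1)D$ paths visit $g$.

The other $n+M+hxD$ arcs leaving $s$ therefore carry at most $n+M+hxD+j$ paths. At most $j$ of these arcs are not whole; suppose that $j'$ of those are guards.

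Each arc leaving $z$ has room for only $h$ paths of value $x$, so at most $hxD$ such paths visit $z$. The whole guards supply $hxD-j'$ of them. Every path through the drain visits $z$, so at most $j'$ whole arcs $s\to c$ have their path in the drain. Hence at most $(j-j')+j'=j$ variables and clauses are not good. ∎

## V. THREE VALUE FLOWS

In this section the values are $1$, $w$ and $W=kw$, for integers $k,w\ge2$. Lemma II.1 gives two decompositions. One has $M_1/w$ paths of value $w$ and $F-M_1$ paths of value 1. The other has $M_w/W$ paths of value $W$ and $F-M_w$ paths of value 1.

By Lemma II.2, their sizes are at most $k\cdot OPT$ and $w\cdot OPT$, respectively. So for fixed $k$ and $w$, the ratio $\min\{k,w\}$ is achievable in polynomial time.

**Theorem V.1.** *Let $0<\varepsilon<1$. On acyclic flows with values in $\{1,w,kw\}$, it is NP-hard to approximate $OPT$*

1) *within $k-\varepsilon$, for all fixed integers $k\ge2$ and $w\ge2k^4/\varepsilon$;*
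2) *within $w-\varepsilon$, for all fixed integers $w\ge2$ and $k\ge k_0(w,\varepsilon)$;*
3) *within $2^{(\log m)^{1-\varepsilon}}$, when $k$ and $w$ are part of the input, even if $kw\le m$.*

We build a flow in which a few paths of value 1 can cover all arcs of value 1, by crossing back and forth between two sides of a gadget. They can cross back only where the wide paths leave room. Placing the wide paths badly therefore forces many more paths of value 1.

### A. Turning constraints into a flow

A *skeleton* is an acyclic multigraph $H$ with $N$ arcs, of which $n$ leave $s$ and $n$ enter $t$. Its inner vertices are arranged in layers, and each arc between inner vertices goes from one layer to the next.

A *test* is a pair $(S,d)$, where $S$ is a set of arcs between the same two layers and $d$ is an integer with $1\le d\le|S|$. A skeleton with tests is *satisfiable* if it has $n$ arc-disjoint $s$–$t$ paths that leave at least $d$ arcs of $S$ unused, for every test $(S,d)$.

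**Lemma V.2.** *Let $R,B\ge1$ be integers, and let $H$ be a skeleton whose tests have $d\le R$. In time polynomial in the size of $H$ and its tests and in $k,w,R,B$, we can construct an integer $Z$ and an acyclic flow with values in $\{1,w,kw\}$ and at least $kw$ arcs, with the following properties.*

*(i) If $H$ is satisfiable, then $OPT\le\left(1+\frac{RB+1}{w}\right)Z$.*

*(ii) If $OPT\le\rho Z$, then there are weighted $s$–$t$ paths in $H$ with loads $x(e)\le1$, and integers $c_e$ for the arcs $e$ leaving $s$, such that:*

- *$\sum_e c_e\le\rho n$;*
- *for each arc $e$ leaving $s$, at most $c_e$ of the paths use $e$, and $x(e)\ge1-c_e/k$;*
- *every test $(S,d)$ satisfies*
$$\sum_{e\in S}(1-x(e))\ge d-\rho/B.\tag{1}$$

*Proof:* Set $\tau=Rw+3N$, $T=W\tau$, $L=Bn\tau$ and $Z=Tn$. A *bundle* of size $j$ consists of $jk$ parallel arcs of value $w$. A *sieve* of size $j$ consists of $jW$ parallel arcs of value 1. Both carry $jW$ units of flow.

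**Construction.** Take $T$ copies of $H$ that share $s$ and $t$, and give all their arcs the value $W$. List the layers and tests of the first copy in order, with each test placed between its two layers. Continue with the second copy, and so on.

Call the items of this list *stages*. Each stage has an *entrance* vertex and an *exit* vertex, and its exit is the entrance of the next stage. The first entrance is $s$, the last exit is $t$, and the others are new vertices.

In a layer stage, each vertex $v$ of the layer gets a bundle of size $\mathrm{outdeg}_H(v)$ from the entrance. It sends a bundle of size $\mathrm{indeg}_H(v)$ to the exit.

In the stage of a test $(S,d)$, we subdivide each $e\in S$ by new vertices
$$u_{e,1},v_{e,1},\dots,u_{e,L},v_{e,L}.$$
An arc that belongs to several tests meets them in the order of the list. We add vertices $P_0,\dots,P_L,Q_0,\dots,Q_L$ and the following arcs:

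- for $e\in S$ and $1\le j\le L$, bundles of size 1 along $P_{j-1}\to u_{e,j}\to P_j$ and along $Q_{j-1}\to v_{e,j}\to Q_j$;
- for $1\le j\le L$, a sieve of size $d$ from $P_j$ to $Q_{j-1}$;
- from the entrance, bundles of size $|S|$ to $P_0$, of size $d$ to each of $P_1,\dots,P_{L-1}$, and of size $|S|-d$ to $Q_0$;
- to the exit, bundles of size $|S|-d$ from $P_L$, of size $d$ from each of $Q_1,\dots,Q_{L-1}$, and of size $|S|$ from $Q_L$.

All vertices inside stages are now balanced. To balance the entrances and exits, make $\Phi=R(L+1)+3N$ available at the first entrance, in units of $W$. At each entrance, send whatever the stage does not take directly to the exit, by a *bypass* bundle.

A test takes and returns $2|S|+(L-2)d\le2N+RL$. The layers of one copy together take $N-n$ and return $N-n$. So at least $\Phi-N$ is available at every entrance, and every bypass has size at least $R$.

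For a topological order, list the stages consecutively, with each exit before the next stage. Within a test, start with $P_0$. For $j=1,\dots,L$, list the vertices $u_{e,j}$, then $P_j$ and $Q_{j-1}$, and then the vertices $v_{e,j}$. End with $Q_L$.

**Proof of (i).** In each copy, use the $n$ given paths with value $W$.

Next we route $R$ *lanes*, each carrying $W$ units, through all the stages. In a test $(S,d)$, choose $d$ unused arcs $e\in S$. For each of them, one lane goes from the entrance to the exit along
$$P_0,u_{e,1},P_1,Q_0,v_{e,1},u_{e,2},P_2,Q_1,v_{e,2},\dots,P_L,Q_{L-1},v_{e,L},Q_L.$$
The other lanes use the bypass, as do all lanes in a layer stage. A lane takes $k$ entire arcs in each bundle it uses, and $W$ entire arcs in each sieve.

The lanes exhaust all the sieves, and they decompose into $RW$ paths of value 1. What remains has value $(\Phi-R)W$, and its arc values are multiples of $w$. By Lemma II.1,
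$$OPT\le Tn+RW+k(RL+3N)=Z+kRL+k\tau\le\left(1+\frac{RB+1}{w}\right)Z.$$

**Proof of (ii).** Take a decomposition into at most $\rho Z$ paths. Choose a copy of $H$ whose arcs leaving $s$ carry at most $\rho n$ paths, and let $c_e$ count the paths on each such arc $e$.

Call a path *wide* if its value exceeds $w$. A wide path uses only arcs of value $W$, so it is a subdivided path in one copy of $H$. Take the wide paths of the chosen copy and divide their values by $W$. The other paths on an arc $e$ leaving $s$ carry at most $c_ew$. Hence $x(e)\ge1-c_e/k$.

Fix a test $(S,d)$ in this copy. The paths that use its sieves have value at most 1 each, so their total value $J$ is at most $\rho Z$.

Between two consecutive sieve arcs of this stage, a path remains inside the stage, by the topological order. It must move from the $Q$ and $v$ vertices back to the $P$ and $u$ vertices. The only arcs that do so are the *return arcs* $v_{e,j}\to u_{e,j+1}$.

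A path with $c$ sieve arcs in this stage therefore uses at least $c-1$ return arcs. The sieves carry $LdW$ in total, and the wide paths leave room $(1-x(e))W$ on each return arc of $e$. Hence
$$LdW-J\le LW\sum_{e\in S}(1-x(e)).$$
Since $J/(LW)\le\rho Z/(LW)=\rho/B$, inequality (1) follows. ∎

### B. A hard choice problem

In a *choice system* we are given disjoint sets $X_1,\dots,X_q$ of *options*, and a graph on the options in which each $X_i$ is a clique. A *solution* is an independent set with one option from each $X_i$.

**Lemma V.3.** *For all integers $C,h\ge2$ and $0<\theta\le1$, there is a constant $A>C$ such that it is NP-hard to distinguish the following two cases for choice systems with all $|X_i|=A$.*

*Yes: There is a solution.*

*No: Whenever nonempty lists $\Lambda_i\subseteq X_i$ of size at most $C$ are given for at least $\theta q$ indices, the union of some $h$ of these lists is a clique.*

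*Proof:* An instance of Label Cover is a simple bipartite graph $(U,V,E)$, in which all vertices of $U$ have the same degree, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can [1], [8], [11]. Take $\delta<\theta^h/(hC)^2$. By duplicating labels we may assume that $A=|\Sigma_U|>C$.

Let $X_u=\{u\}\times\Sigma_U$. For $u\ne u'$, join $(u,\sigma)$ to $(u',\sigma')$ if $\pi_{uv}(\sigma)\ne\pi_{u'v}(\sigma')$ for some common neighbor $v$. A labeling that satisfies all edges gives a solution.

In the other case, suppose that lists are given. Choose $v\in V$ with probability proportional to its degree, and choose $h$ independent uniform neighbors $u_1,\dots,u_h$ of $v$. Each $u_i$ is uniform in $U$. By Jensen's inequality, all of them have lists with probability at least $\theta^h$.

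Let $\eta$ be the probability that $u_1$ and $u_2$ have lists whose projections to $v$ intersect. Label each vertex of $U$ independently by a random member of its list, or arbitrarily if it has none. Label each vertex of $V$ by projecting the label of a random neighbor. The expected fraction of satisfied edges is at least $\eta/C^2$, so $\eta\le C^2\delta$.

Since $h^2C^2\delta<\theta^h$, there is an outcome in which all the $u_i$ have lists and their projections are pairwise disjoint. These vertices are distinct, and the union of their lists is a clique. ∎

### C. The factor $k$

Given sets $X_1,\dots,X_q$, the *basic skeleton* has arcs $s\to\alpha_i$ and $\omega_i\to t$, and one arc $\alpha_i\to\omega_i$ for each option in $X_i$. We identify options with their arcs, and write $c_i$ for the number $c_e$ of the arc $s\to\alpha_i$. For a test $(S,|S|-1)$, inequality (1) reads
$$\sum_{e\in S}x(e)\le1+\rho/B.\tag{2}$$

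*Proof of Theorem V.1(1):* Apply Lemma V.3 with $C=k$, $h=2k$ and a small constant $\theta$. Use the basic skeleton, with a test $(S,|S|-1)$ for every clique $S$ of size between 2 and $2k^2$. There are polynomially many tests. Apply Lemma V.2 with $R=2k^2-1$ and $B=k$.

A solution meets each clique at most once. So in the Yes case the skeleton is satisfiable, and
$$OPT\le(1+2k^3/w)Z\le(1+\varepsilon/k)Z.$$

In the No case, suppose that $OPT\le(1-\theta)kZ$. Then at least $\theta q$ indices have $c_i\le k-1$. For each of them, let $\Lambda_i$ consist of the options in $X_i$ with positive load. This list has fewer than $k$ options, and its total load is at least $1/k$.

The union of some $2k$ of these lists is a clique of size at most $2k^2$ and load at least 2. But (2) bounds its load by $2-\theta$, a contradiction.

The gap is $(1-\theta)k/(1+\varepsilon/k)$, which exceeds $k-\varepsilon$ when $\theta$ is small enough. ∎

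### D. The factor $w$

Here we encode the chosen option by the arc that the paths leave *unused*. This allows all tests to have $d=1$.

*Proof of Theorem V.1(2):* Fix an integer $B$ so large that
$$\frac{B-1}{1+(B+1)/w}>w-\varepsilon.$$
Apply Lemma V.3 with $C=8B$, $h=2$ and $\theta=1/2$, obtaining $A$. Let $k>16AB^2$.

For each index $i$, the skeleton has vertices $z_{i,0},\dots,z_{i,A}$, with $A$ arcs $s\to z_{i,0}$ and $A$ arcs $z_{i,A}\to t$. For each *round* $r=1,\dots,A$ it has arcs $z_{i,r-1}\to t$ and $s\to\alpha_{i,r}$. For each round $r$ and option $o\in X_i$ it has the three arcs
$$e_{o,r}:\ z_{i,r-1}\to y_{o,r},\qquad \alpha_{i,r}\to y_{o,r},\qquad y_{o,r}\to z_{i,r}.$$
We place $z_{i,r}$ in layer $2r+1$, $\alpha_{i,r}$ in layer $2r-1$, and $y_{o,r}$ in layer $2r$. Here $n=2Aq$.

Consider any round $r$, indices $i\ne j$, and nonempty lists $\Lambda\subseteq X_i$ and $\Lambda'\subseteq X_j$ of size at most $C$ whose union is a clique. We add the test $(S,1)$, where
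$$S=\{e_{o,r}: o\in(X_i\setminus\Lambda)\cup(X_j\setminus\Lambda')\}.$$
This set is nonempty since $A>C$. Apply Lemma V.2 with $R=1$.

Given a solution $o_1,\dots,o_q$, delete the arcs $e_{o_i,r}$, and the arcs $\alpha_{i,r}\to y_{o,r}$ with $o\ne o_i$. The remaining arcs are balanced at all inner vertices, so they form $n$ arc-disjoint paths. The options $o_i$ and $o_j$ cannot both lie in a clique, so every test contains a deleted arc. Thus $OPT\le(1+(B+1)/w)Z$.

In the No case, suppose that $OPT\le(B-1)Z$. Then $\sum_ec_e\le2ABq$. Choose a round $r$ in which the numbers $c_e$ of the arcs $s\to\alpha_{i,r}$ sum to at most $2Bq$.

Call $i$ *good* if the arc $s\to\alpha_{i,r}$ has $c_e\le8B$, and the numbers $c_e$ of all $2A$ arcs of $i$ that leave $s$ sum to at most $8AB$. Each condition fails for at most $q/4$ indices, so at least $q/2$ indices are good.

Let $\lambda=8AB/k<1/(2B)$. For a good $i$, let $\Lambda_i$ consist of the options $o$ for which $\alpha_{i,r}\to y_{o,r}$ has positive load. This list is nonempty and has size at most $C$.

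Through round $r$, the part of the skeleton belonging to $i$ receives at least $A+r-\lambda$ from $s$, and sends at most $r$ to $t$. So the $A$ arcs entering $z_{i,r}$ have total load at least $A-\lambda$. For $o\in X_i\setminus\Lambda_i$, the arc $e_{o,r}$ has the same load as $y_{o,r}\to z_{i,r}$. Since no load exceeds 1,
$$\sum_{o\in X_i\setminus\Lambda_i}(1-x(e_{o,r}))\le\lambda.$$

The union of some two of these lists is a clique. For the corresponding test, the left side of (1) is at most $2\lambda<1/B$, while the right side is $1/B$. This contradiction gives $OPT>(B-1)Z$, and the gap follows from the choice of $B$. ∎

### E. Values that depend on the input

*Proof of Theorem V.1(3):* We use the following theorem of Dinur et al. [5], as restated in [6, Theorem 1.5]. A SAT instance of size $\nu$ reduces in polynomial time to a system of constraints, each on at most $D=D(\varepsilon)$ variables. The alphabet has size $\delta^{-O(1)}$, where $\delta=2^{-(\log\nu)^{1-\varepsilon/2}}$. If the instance is satisfiable, so is the system. Otherwise, every assignment satisfies at most a $\delta$ fraction of the constraints.

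Let $X_i$ be the set of satisfying assignments of constraint $i$. We may assume that it is nonempty. Use the basic skeleton. For distinct constraints $i,j$ sharing a variable $z$, and each symbol $\sigma$, let
$$S=\{o\in X_i:o(z)=\sigma\}\cup\{o\in X_j:o(z)\ne\sigma\}.$$
If $|S|\ge2$, add the test $(S,|S|-1)$.

Let $C$ be the largest integer with $2C^D<1/\delta$. Apply Lemma V.2 with $R=N$, $B=2C^2$, $k=4C^2$ and $w=RB+1$. The resulting flow has $kw\le m\le\nu^{O(1)}$.

A satisfying assignment uses at most one option in each test. In this case $OPT\le2Z$.

Conversely, suppose that $OPT\le CZ/2$. Call a constraint *good* if $c_i\le C$. At least half the constraints are good. A good constraint has at most $C$ options with positive load, and their total load is at least $\mu=1-1/(4C)$. Its most loaded option $o_i$ therefore has load at least $\mu/C$.

For each variable $z$ that occurs in a good constraint, fix one such constraint $j$. Let $\Lambda_z$ be the set of at most $C$ symbols that the positively loaded options of $j$ assign to $z$.

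We claim that $o_i(z)\in\Lambda_z$ for every good constraint $i$ containing $z$. Otherwise $i\ne j$, and the test for $i,j,z$ and $\sigma=o_i(z)$ has load at least
$$\mu+\mu/C\ge1+\frac1{2C}.$$
This contradicts the bound $1+1/(4C)$ given by (2).

Assign to each such $z$ an independent uniform symbol from $\Lambda_z$. Each good constraint is satisfied with probability at least $C^{-D}$. So some assignment satisfies at least a $C^{-D}/2>\delta$ fraction of the constraints, and the SAT instance is satisfiable.

The gap is $C/4=2^{\Omega((\log\nu)^{1-\varepsilon/2})}$, which exceeds $2^{(\log m)^{1-\varepsilon}}$ for large $\nu$. ∎

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Springer, 1978.

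[3] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu and L. Williams. Width helps and hinders splitting flows. arXiv:2207.02136, 2022.

[4] C. Carvalho Neto, A. K. Maia, C. Linhares Sales and J. C. F. da Silva. Minimum cost flow decomposition on arc-coloured networks. arXiv:2503.05895, 2025.

[5] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

[6] I. Dinur, P. Harsha and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.

[7] S. Even, A. Itai and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.*, 5(4), 1976.

[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[9] A. Grigorjew, W. Jiamjitrak, B. Mumey and A. I. Tomescu. Width parameters for minimum flow decomposition. arXiv:2409.20278, 2024.

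[10] T. Hartman, A. Hassidim, H. Kaplan, D. Raz and M. Segalov. How to split a flow? In *IEEE INFOCOM*, 2012.

[11] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[12] B. Vatinlen, F. Chauvet, P. Chrétienne and P. Mahey. Simple bounds and greedy algorithms for decomposing a flow into a minimal set of paths. *European J. Oper. Res.*, 185(3), 2008.
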